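\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{cite}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ml}{\mathrm{ML}}
\newcommand{\euc}{\mathrm{Euc}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Linear Decoding on Curved Constellations with Tangent Noise: A Double-Logarithmic Capacity Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

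\begin{document}
\maketitle

\begin{abstract}
We determine, up to an additive constant, the capacity of linear decoding on a constant-speed nondegenerate curve in $\R^D$ with a fixed positive fraction of tangent artificial noise. Fourier curves are the main example. A linear receiver maximizes one arbitrary affine score per codeword and may be designed jointly with the code. For $M$ uniformly spaced symbols and ambient noise level $\sigma$, put $L=\log\min\{M,1/\sigma\}$. As $L$ grows, the matched capacity is $L+O(1)$, the Euclidean-decoding capacity is $O(1)$, and the linear-decoding capacity is $\alpha_D\log L+O(1)$. The last upper bound is a strong converse over all codes and all linear receivers. It is met, up to the constant, by a Cantor-like subconstellation with a fixed additive metric. The coefficient $\alpha_D$ depends only on the dimension and is the growth exponent of an extremal problem on trees. We show that $\alpha_2=0$, $\alpha_3=1$, $\alpha_4=\log_2 3$, and $\alpha_D=D\log 2+O(\log D)$.
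\end{abstract}

\section{Introduction}
In white Gaussian noise, a bank of correlators is an optimal receiver. If artificial noise (AN) is injected along the tangent of a curved constellation, the covariance depends on the symbol, and the likelihood acquires a quadratic term that a correlator does not compute. Han, Chen, Sun, Poor, and Schotten~\cite{han2026} introduced this model on the Fourier curve
\begin{equation}
\bm{x}(\theta)=\tfrac{1}{\sqrt{k}}(\cos\theta,\sin\theta,\ldots,\cos k\theta,\sin k\theta)
\label{eq:fourier}
\end{equation}
and compared the uncoded error probabilities of the matched and Euclidean rules. Such a comparison leaves open whether the gap is fundamental. A better code might remove it, and so might correlators retuned to the noise.

This work shows that neither can, and finds how much the two recover together. Fix the AN fraction $\beta\in(0,1)$ and a nondegenerate curve in $\R^D$, such as~\eqref{eq:fourier} with $D=2k$. With $M$ uniformly spaced symbols, ambient noise level $\sigma$, and $L=\log\min\{M,1/\sigma\}\ge1$, the capacities under matched, best linear, and Euclidean decoding are
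\begin{equation}
\begin{aligned}
C_{\ml}&=L+O(1),\\
C_{\lin}&=\alpha_D\log L+O(1),\\
C_{\euc}&=O(1).
\end{aligned}
\label{eq:main}
\end{equation}
The middle line is the main result. A correlator $\bm{w}$ sees the signal $g(\theta)=\langle\bm{w},\bm{x}(\theta)\rangle$ and tangent noise proportional to $g'(\theta)$. On a short arc it is therefore useful only for symbols very close to the zeros of $g'$. Imposing this at every scale leaves about $L^{\alpha_D}$ symbols. The difficulty is to prove that block coding cannot evade the restriction.

The closest earlier work is~\cite{han2026} and its coded sequel~\cite{han2026coded}, which simulates matched, Euclidean, and average-covariance demappers and identifies a Euclidean symbol-error floor. Neither gives a converse over codes. In mismatched decoding~\cite{scarlett2020}, random-coding rates~\cite{merhav1994,lapidoth1996}, including those of optimized nearest-neighbor rules~\cite{wang2022}, are lower bounds on capacity, and structured codes can exceed them~\cite{scarlett2016}. The upper bounds of~\cite{asadi2021,somekh2022} concern a given additive metric on finite alphabets. Here the converse must cover all affine scores at once, additive or not. Double-logarithmic growth is familiar from noncoherent fading~\cite{lapidoth2003}, where the channel causes it; in~\eqref{eq:main} the receiver does. Our converse relies on the subgaussian comparison theorem of Talagrand~\cite{talagrand1987}, in the form obtained by van Handel~\cite{vanhandel2025} from an argument of Liu~\cite{liu2025}. Its passage to an extremal subcode resembles the spread-family argument of~\cite{alweiss2021}. The direct part uses multilevel coding~\cite{imai1977}.

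Specifically, we prove: (i)~the matched and Euclidean lines of~\eqref{eq:main} (Proposition~\ref{prop:bench}); (ii)~the existence of $\alpha_D$, its value for $D\le4$, and its asymptotics (Theorem~\ref{thm:alpha}); (iii)~a strong converse for all codes and linear receivers (Theorem~\ref{thm:converse}); and (iv)~a construction that meets it up to a constant (Theorem~\ref{thm:direct}). Corollary~\ref{cor:main} combines these and specializes them to Fourier curves.

\section{Model and decoders}
Let $D\ge2$ and $d=D-1$. Let $\bm{x}:[0,2\pi]\to\R^D$ be a $C^{D+1}$ curve of constant speed $v$ that is \emph{nondegenerate}: the derivatives $\bm{x}',\ldots,\bm{x}^{(D)}$ are linearly independent at every point. The curve~\eqref{eq:fourier} qualifies. Indeed, $\langle\bm{w},\bm{x}'\rangle$ is then a combination of $2k$ distinct exponentials, and by the Vandermonde determinant it has no zero of order $2k$ unless $\bm{w}=\bm{0}$.

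The input alphabet is $\Theta_M=\{2\pi i/M:0\le i<M\}$, and we allow $\Theta_\infty=[0,2\pi)$. In~\cite{han2026} the output is $\sqrt{1-\beta}\,\bm{x}+\sqrt{\beta}\,\xi\,\bm{x}'/v+\sigma_c\bm{G}$, with $\xi\in\R$ and $\bm{G}\in\R^D$ independent and standard Gaussian. We take $0<\beta<1$ and $\sigma_c>0$, and divide by $\sqrt{1-\beta}$:
\begin{equation}
\bm{Y}=\bm{x}(\theta)+s\,\xi\,\bm{x}'(\theta)+\sigma\bm{G},
\label{eq:channel}
\end{equation}
where $s=v^{-1}\sqrt{\beta/(1-\beta)}$ and $\sigma=\sigma_c/\sqrt{1-\beta}$. The channel is memoryless. Logarithms are natural, and throughout
\[
L:=\log\min\{M,1/\sigma\}\ge1.
\]
The positive constants $c,C$ and the $O(1)$ terms depend only on the curve and on $\beta$. The letter $\bm{G}$ denotes a standard Gaussian vector of any dimension.

A code of length $n$ is a finite set $\cC$ of equiprobable messages $m$ with codewords $(\theta_{m1},\ldots,\theta_{mn})\in\Theta_M^n$. Its rate is $n^{-1}\log|\cC|$. Message $m$ produces the output $\bm{x}_m+\bm{Z}_m\in\R^{Dn}$, where $\bm{x}_m=(\bm{x}(\theta_{mj}))_{j\le n}$ and $\bm{Z}_m\sim\mathcal{N}(\bm{0},\bm{\Sigma}_m)$. The matrix $\bm{\Sigma}_m$ is block diagonal, with blocks $s^2\bm{x}'(\theta_{mj})\bm{x}'(\theta_{mj})^{\top}+\sigma^2\bm{I}_D$.

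\begin{definition}[Linear receiver]
A \emph{linear receiver} assigns to each message an affine score $\Lambda_m:\R^{Dn}\to\R$ and outputs the message of largest score. Ties count as errors. The capacity $C_{\lin}$ is the supremum of the rates at which some sequence of codes and linear receivers has vanishing average error probability. The capacities $C_{\ml}$ and $C_{\euc}$ are defined likewise for maximum-likelihood and nearest-neighbor decoding.
\end{definition}

\begin{remark}[Scope]
The weights and biases are unrestricted and may depend on the code, on $\beta$, and on $\sigma$. The class contains codeword-level nearest-neighbor decoding after any linear equalizer, with any common covariance, and with respect to any virtual codebook. It does not contain receivers that first apply a nonlinear symbol demapper.
\end{remark}

We use three facts about Gaussian vectors. The first two are standard~\cite{boucheron2013}.

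\emph{(G1) Concentration.} If $f$ is $\lambda$-Lipschitz, then $\Var f(\bm{G})\le\lambda^2$. If also $\Pr\{f(\bm{G})\le a\}\ge p$, then $\E f(\bm{G})\le a+\lambda\sqrt{2\log(1/p)}$.

\emph{(G2) Sudakov's inequality.} If $J$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $\eta$, their expected maximum is at least a universal constant times $\eta\sqrt{\log J}$.

\emph{(G3) Subgaussian comparison}~\cite[Thm.~1.1]{vanhandel2025}. There is a universal $C_0$ with the following property. If $\E e^{\langle\bm{h},\bm{X}\rangle}\le e^{\|\bm{h}\|^2/2}$ for all $\bm{h}$, then $\E\bm{X}=\bm{0}$ and $\E f(\bm{X}/C_0)\le\E f(\bm{G})$ for every real convex $f$. (The tail hypothesis in~\cite{vanhandel2025} follows from Chernoff's bound.)

\begin{proposition}[Matched and Euclidean capacities]\label{prop:bench}
One has $C_{\ml}=L+O(1)$ and $C_{\euc}=O(1)$.
\end{proposition}

\begin{IEEEproof}
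Clearly $C_{\ml}\le\log M$. Conditioning on $\xi$ shows that inputs at distance at most $\sigma$ have output laws at divergence at most $C$. Every output law is thus within divergence $\log(1/\sigma)+C$ of the uniform mixture over a $\sigma$-net. Hence $C_{\ml}\le L+C$.

For the lower bound, project onto a plane in which $\det(\bm{x}'(\theta),\bm{x}'(\theta'))/(\theta'-\theta)\ge c$ on a fixed short arc. Integration gives $\det(\bm{x}'(\theta),\bm{x}(\theta')-\bm{x}(\theta))\ge0$ there. Put $\bm{r}(\theta,u)=\bm{x}(\theta)+u\bm{x}'(\theta)$. If $uu'>0$, we may order the two pairs so that $u'(\theta'-\theta)\ge0$, and taking the determinant with $\bm{x}'(\theta)$ gives
\[
\|\bm{r}(\theta',u')-\bm{r}(\theta,u)\|\ge c\min\{|u|,|u'|\}\,|\theta'-\theta|.
\]
Let $\theta$ be uniform on a progression of at least $ce^L$ symbols in the arc, with step at least $ce^{-L}$. Reveal $\Xi=(\operatorname{sgn}\xi,\lfloor\log|\xi|\rfloor)$, which has finite entropy. A least-squares fit of $\bm{r}(\hat\theta,s\hat\xi)$ to $\bm{Y}$, with $\hat\xi$ in the closed range allowed by $\Xi$, has $|\hat\theta-\theta|\le C\sigma\|\bm{G}\|/|\xi|$. The integer index error $i$ therefore satisfies $\E\log(1+|i|)\le C$ and has bounded entropy. So $H(\theta|\bm{Y})\le H(\Xi)+H(i)\le C$, and $C_{\ml}\ge L-C$.

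Now take a code with maximal Euclidean error at most $1/4$. Cut the curve into $C$ arcs on each of which $\langle\bm{x}'(\theta),\bm{x}'(\theta')\rangle\ge v^2/2$. At the cost of a factor $C^n$, assume that all codewords lie in one product of arcs. For all messages $m,a,b$ we then have
\[
\Var\langle\bm{x}_a-\bm{x}_b,\bm{Z}_m\rangle\ge c\|\bm{x}_a-\bm{x}_b\|^2.
\]
In particular, the pairwise errors force a minimum distance of at least $c$. With probability at least $3/4$, one has $\langle\bm{x}_a-\bm{x}_m,\bm{Z}_m\rangle\le r^2/2$ for all $\bm{x}_a$ within distance $r$ of $\bm{x}_m$. By (G1) and (G2), these codewords are covered by $e^{C(r+1)^2}$ balls of radius $r/2$ centered at codewords. Halving $r$ from $C\sqrt n$ until it falls below $c$ gives $\log|\cC|\le Cn$.
\end{IEEEproof}

\section{Cluster geometry}
\subsection{The exponent $\alpha_D$}
A \emph{depth space} is a finite set $\cX$ with a positive symmetric function $t$ on pairs of distinct points such that $t(a,b)\ge\min\{t(a,z),t(z,b)\}$. One should picture $a$ and $b$ as symbols at distance $e^{-t(a,b)}$. Write $t(\cU)$ for the least depth in a subset $\cU$.

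\begin{definition}[Clustered space]
A depth space is \emph{$D$-clustered} if every $D$-point subset $\cU$ has a point $a$ with
\begin{equation}
\sum_{b\in\cU\setminus\{a\}}t(a,b)\ge D\,t(\cU).
\label{eq:clustered}
\end{equation}
For $T>1$, let $F(T)$ be the largest size of a $D$-clustered space with all depths in $[1,T)$.
\end{definition}

In such a space we set $t(a,a)=t(\{a\})=DT$. Every subset $\cU$ with at least two points has two properties. First, it \emph{splits} into two nonempty parts with all cross depths equal to $t(\cU)$: take one class of the equivalence relation $t(a,b)>t(\cU)$, and its complement. Second, there are $z_1,\ldots,z_d\in\cU$, which we call \emph{roots}, such that
\begin{equation}
\sum_{i=1}^d t(a,z_i)\ge D\,t(\cU)\qquad\text{for all }a\in\cU.
\label{eq:roots}
\end{equation}
If $|\cU|\le d$, list all points, with repetitions. Otherwise choose, as for Fekete points, a $d$-subset with the least sum of pairwise depths. Any further point $a$ has the largest depth sum in $\{a,z_1,\ldots,z_d\}$, so~\eqref{eq:clustered} gives~\eqref{eq:roots}. When $a$ is a root, the term $t(a,a)$ suffices.

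\begin{theorem}[Cluster exponent]\label{thm:alpha}
There is a number $\alpha_D$ such that
\begin{equation}
T^{\alpha_D}\le F(T)\le(DT)^{\alpha_D}\qquad(T>1).
\label{eq:F}
\end{equation}
One has $\alpha_2=0$, $\alpha_3=1$, $\alpha_4=\log_23$, and
\begin{equation}
D\log2-\log(2D)\le\alpha_D\le\bigl(D+\tfrac12\bigr)\log2.
\label{eq:alpha-bounds}
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} Define $\gamma$ by $(1+1/D)^\gamma=2$, so that $1<\gamma\le(D+\frac12)\log2$. We prove an analogue of Cartan's estimate for polynomial sublevel sets~\cite{levin1996}. Let $\cX$ be $D$-clustered with depths in $[1,T)$, let $\emptyset\ne\cU\subseteq\cX$, and let $z_1,\ldots,z_r\in\cX$ and $u>0$, with $r\ge1$. We claim that
\begin{equation}
\min_{a\in\cU}\sum_{i=1}^r t(a,z_i)\ge\frac{ruD}{d}
\ \Longrightarrow\
|\cU|\le\Bigl(\frac{DT}{u}\Bigr)^{\gamma}.
\label{eq:cartan}
\end{equation}
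We induct on $|\cU|$. For a singleton the hypothesis forces $u\le DT$. Otherwise we may assume $u\ge t(\cU)$, since by~\eqref{eq:roots} the roots satisfy the hypothesis with $u=t(\cU)$. Split $\cU$ into $\cU_1,\cU_2$. No $z_i$ has depth above $t(\cU)$ to points of both parts. We can therefore assign $r_1$ of the $z_i$ to $\cU_1$ and the other $r_2$ to $\cU_2$ so that each has depth at most $u$ to the opposite part. At every point of $\cU_1$, the depth sum to its own $z_i$ is at least
\[
\frac{ruD}{d}-r_2u=\frac{u(r_1D+r_2)}{d}>0,
\]
and symmetrically for $\cU_2$. Thus $r_1,r_2\ge1$, and induction gives $|\cU_i|\le p_i(DT/u)^\gamma$ with $p_i=(1+r_{3-i}/(r_iD))^{-\gamma}$.

It remains to show $p_1+p_2\le1$. Put $\chi(p)=p^{-1/\gamma}-1$. The derivative of $\log[\chi(p)\chi(1-p)]$ has the sign of $\varsigma(p)-\varsigma(1-p)$, where $\varsigma(p)=(1-p^{1/\gamma})/(1-p)$ decreases by concavity of $p^{1/\gamma}$. Hence
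\[
\chi(p_1)\chi(1-p_1)\le\chi(\tfrac12)^2=D^{-2}=\chi(p_1)\chi(p_2),
\]
so $p_2\le1-p_1$. This proves~\eqref{eq:cartan}. Applied to $\cX$ and its roots, it gives $F(T)\le(DT)^\gamma$.

\emph{Existence.} Counting the classes of the relation $t\ge T$, and the points in each class, gives $F(TT')\le F(T)F(T')$. Conversely, replace every point of an extremal space for $T$ by a copy of one for $T'$ with depths multiplied by $DT$. A $D$-point subset lies in one copy, or meets $D$ copies, or has least depth below $T$ and some depth at least $DT$. In each case~\eqref{eq:clustered} holds, so $F(DTT')\ge F(T)F(T')$. Consequently $F(T^j)\le F(T)^j\le F((DT)^j)$. Since $F$ is nondecreasing, $\alpha_D=\lim_{T\to\infty}\log F(T)/\log T$ exists, satisfies~\eqref{eq:F}, and is at most $\gamma$.

\emph{Lower bound.} For $D=2$ no pair satisfies~\eqref{eq:clustered}, so $\alpha_2=0$. For $D\ge3$, let $e_D=\sum_{j\ge1}\lfloor d/2^j\rfloor$. This is $d$ minus the binary digit sum of $d$, so $e_D\ge d-\log_2D$. Put $\lambda=1+1/e_D$, and give two binary words of a fixed length the depth $\lambda^j$ if their longest common prefix has length $j$. In a $D$-point set $\cU$, follow the more populated branch after the common prefix. This leads to a point from which, for each $j$, at least $\lceil D/2^j\rceil-1=\lfloor d/2^j\rfloor$ others have depth at least $\lambda^jt(\cU)$. Its depth sum is at least $(d+(\lambda-1)e_D)\,t(\cU)=Dt(\cU)$. Hence $\alpha_D\ge\log2/\log\lambda\ge e_D\log2$, which completes~\eqref{eq:alpha-bounds}.

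\emph{The case $D=3$.} Here $\lambda=2$, so $\alpha_3\ge1$. Three points have depths $t,t,t'$ with $t'\ge t$, and~\eqref{eq:clustered} forces $t'\ge2t$. Thus $F(2)\le2$ and $\alpha_3=1$.

\emph{The case $D=4$.} Put $\alpha=\log_23$. Ternary words with depths $2^j$ are $4$-clustered, because two of any four agree in the first letter after their common prefix. So $\alpha_4\ge\alpha$. For the reverse bound we show $|\cU|\le(4T/t(\cU))^\alpha$ by induction; singletons give equality.

Split $\cU$ into $\cU_1,\cU_1'$ and write $t=t(\cU)$. One part, say $\cU_1'$, has $t(\cU_1')\ge2t$, since otherwise a least-depth pair from each part violates~\eqref{eq:clustered}. Let $t(\cU_1)=yt$. If $y\ge1.3$, the induction closes because $2^{-\alpha}+1.3^{-\alpha}<1$. If $y<1.3$, split $\cU_1$ into $\cU_2,\cU_2'$ with $t(\cU_2')\ge2yt$. Then $t(\cU_2)\ge(3-y)t$. This is trivial for a singleton. Otherwise it is~\eqref{eq:clustered} for a least-depth pair in $\cU_2$ together with one point from each of $\cU_1'$ and $\cU_2'$. The induction closes again, because $2^{-\alpha}+(2y)^{-\alpha}+(3-y)^{-\alpha}$ is convex in $y$, equals $1$ at $y=1$, and is below $0.99$ at $y=1.3$.
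\end{IEEEproof}

\subsection{Symbols on which a correlator avoids tangent noise}
For $\bm{w}\ne\bm{0}$ put $f_{\bm{w}}=\langle\bm{w},\bm{x}'\rangle$, and let $\|\cdot\|_I$ be the supremum norm on an interval $I$. For a $D$-point set $U\subset\R$, let
\[
\Pi(U)=\min_{\theta\in U}\prod_{\theta'\in U\setminus\{\theta\}}|\theta-\theta'|.
\]

\begin{lemma}[Interpolation]\label{lem:interp}
If $I$ has sufficiently small length $\ell>0$, then $\|f_{\bm{w}}\|_I\ge c\ell^d\|\bm{w}\|$, and every $D$-point set $U\subset I$ satisfies
\[
\Pi(U)\,\|f_{\bm{w}}\|_I\le C\ell^d\max_U|f_{\bm{w}}|.
\]
\end{lemma}

\begin{IEEEproof}
Rescale $I$ to $[0,1]$. By nondegeneracy, the Taylor polynomial of $f_{\bm{w}}$ of degree $d$ has a coefficient of size at least $c\ell^d\|\bm{w}\|$, and its remainder is at most $C\ell^D\|\bm{w}\|$. Equivalence of norms on polynomials gives the first claim. Lagrange interpolation at $U$ gives
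\[
\|f_{\bm{w}}\|_I\le D\ell^d\max_U|f_{\bm{w}}|/\Pi(U)+C\ell^D\|\bm{w}\|,
\]
and the last term is at most $\frac12\|f_{\bm{w}}\|_I$ for small $\ell$.
\end{IEEEproof}

Fix a sufficiently large constant $t_0$, depending only on the curve and $\beta$, and put $t_*=t_0+2L$. For a finite nonempty $E\subset\Theta_M$ let $\tau(E)=\log(1/\diam E)$, which is $\infty$ for a singleton. Call $E$ \emph{small} if $\tau(E)\ge t_0$. A small set is \emph{sparse} if its points are at least $e^{-t_*}/(4D)$ apart and each of its $D$-point subsets obeys
\begin{equation}
\Pi(U)\le\tau(U)^6e^{-D\tau(U)}.
\label{eq:sparse}
\end{equation}
Let $\nu(E)$ be the largest size of a sparse subset of $E$.

\begin{lemma}[Counting sparse sets]\label{lem:nu}
Let $E$ be small.

\emph{(i)} One has $1\le\nu(E)\le CL^{\alpha_D}$.

\emph{(ii)} Suppose $t=\tau(E)\le t_*$, let $I$ be the convex hull of $E$, and let $\bm{w}\ne\bm{0}$. Then
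\[
E^{\bm{w}}=\{\theta\in E:|f_{\bm{w}}(\theta)|\le t^5e^{-t}\|f_{\bm{w}}\|_I\}
\]
is a union of at most two nonempty sets $E'$ with $\tau(E')\ge t+1/(4D)$ and $\sum_{E'}\nu(E')\le\nu(E)$.
\end{lemma}

\begin{IEEEproof}
A \emph{gap} is a distance between consecutive points. If a set of diameter at least $2Dg$ has all gaps below $g$, greedy selection finds $D$ points that are mutually at least $g$ apart. They have $\Pi\ge g^d$.

(i) Singletons are sparse. Let $E$ itself be sparse. By~\eqref{eq:sparse} and the observation above, every subset of diameter $\ell>0$ has a gap of at least $\ell/(2D)$. Let $e^{-u(a,b)}$ be the largest gap of $E$ between $a$ and $b$. Then $u$ is a depth function with values in $[t_0,2t_*)$, and
\[
0\le u(a,b)-\log(1/|a-b|)\le\log(2D).
\]
If a $D$-point subset has least depth $u_0$, then by~\eqref{eq:sparse} one of its points $a$ has $\sum_bu(a,b)\ge Du_0-7\log u_0$. The function $\psi(u)=u-8\log u$ is convex and increasing on $[t_0,\infty)$, so
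\begin{align*}
\sum_b\psi(u(a,b))&\ge d\,\psi(u_0)+\psi'(u_0)(u_0-7\log u_0)\\
&\ge D\,\psi(u_0).
\end{align*}
Hence $(E,\psi\circ u)$ is $D$-clustered with depths in $[1,2t_*)$, and~\eqref{eq:F} applies.

(ii) Put $\ell=e^{-t}$. The claim is clear if $E^{\bm{w}}$ is empty or has diameter at most $\ell/2$. Otherwise, Lemma~\ref{lem:interp} gives $\Pi(U)\le Ct^5\ell^D$ for every $D$-point set $U\subseteq E^{\bm{w}}$. So $E^{\bm{w}}$ has a gap of at least $\ell/(4D)$. Cut it there. Both pieces have diameter at most $(1-1/(4D))\ell$. A set $U$ meeting both pieces has $t\le\tau(U)\le t+\log(4D)$, and it satisfies~\eqref{eq:sparse} because $t_0$ is large. The union of a sparse subset of each piece is therefore sparse.
\end{IEEEproof}

\section{Block codes and capacity analysis}
\subsection{Strong converse}

\begin{theorem}[Converse for all linear receivers]\label{thm:converse}
There is a constant $C$, depending only on the curve and $\beta$, with the following property. For every $\sigma$ and $M$ with $L\ge1$, every sequence of codes of rate at least $\alpha_D\log L+C$, and every sequence of linear receivers, the probability of correct decoding tends to zero as $n\to\infty$.
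\end{theorem}

The proof selects a weighted subcode by a maximization. Maximality makes its codewords subgaussian on a certain scale. It also makes their tangents so diverse that tangent noise, averaged over codewords, is full-rank noise on a much larger scale. Because the maximum of the scores is convex, the receiver cannot escape this averaging.

\begin{IEEEproof}
Fix $\sigma$, $M$, and $p\in(0,\frac12)$, and take a code whose average success probability is at least $2p$. Keep only the messages with success probability at least $p$. They form at least a fraction $p$ of the code, and their scores are distinct affine functions. Call this subcode $\cC$. It suffices to prove, for all large $n$,
\begin{equation}
|\cC|\le2n^{J}\,(CL^{\alpha_D})^n,
\label{eq:goal}
\end{equation}
where $J$ does not depend on $n$ and $C$ does not depend on $p$.

\emph{Step 1: symmetric cores of the decision regions.}
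The region $V_m=\{\Lambda_m=\max_{m'\in\cC}\Lambda_{m'}\}$ is closed and convex. Let $\bm{U},\bm{U}'$ be independent with law $\mathcal{N}(\bm{0},\bm{\Sigma}_m/2)$, so that $\bm{U}\pm\bm{U}'$ are independent copies of $\bm{Z}_m$. The function
\[
\bm{u}\mapsto\Pr\{\text{both points }\bm{x}_m+\bm{u}\pm\bm{U}'\text{ lie in }V_m\}
\]
is log-concave, as a marginal of a log-concave function~\cite{prekopa1973}. Its mean at $\bm{u}=\bm{U}$ is at least $p^2$. The set on which it is at least $p^2/2$ is thus convex and has $\bm{U}$-probability at least $p^2/2$. Such a set cannot lie in a half-space far from the origin, so it contains a point $\bm{\zeta}_m$ whose norm is bounded independently of $n$.

Put $\bm{y}_m=\bm{x}_m+\bm{\zeta}_m$. Intersecting $\{\bm{z}:\bm{y}_m\pm\bm{z}\in V_m\}$ with a large ball gives a symmetric convex body $K_m$ with
\begin{equation}
\bm{y}_m+K_m\subseteq V_m,\qquad\Pr\{\bm{Z}_m\in2K_m\}\ge p^2/4.
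\label{eq:core}
\end{equation}
Let $h_m(\bm{w})=\max_{\bm{z}\in K_m}\langle\bm{w},\bm{z}\rangle$. There is a $\rho\ge1$, independent of $n$, the code, and the receiver, such that
\begin{equation}
\begin{gathered}
\|\bm{\zeta}_m\|\le\rho,\quad\|\bm{\Sigma}_m\|\le\rho^2,\quad\E\dist(\bm{Z}_m,2K_m)\le\rho,\\
h_m(\bm{w})\le2\ \Longrightarrow\ \|\bm{w}\|\le\rho.
\end{gathered}
\label{eq:rho}
\end{equation}
The third bound follows from (G1). For the last, $\langle\bm{w},\bm{Z}_m\rangle$ has standard deviation at least $\sigma\|\bm{w}\|$ and lies in $[-4,4]$ with probability at least $p^2/4$. We now fix
\[
\kappa=\frac{1}{96C_0},\qquad\delta=1-e^{-1/(2t_*^4)}<\frac12,\qquad\eta=\frac{\delta}{48\rho}.
\]

\emph{Step 2: a potential on subcodes.}
For a small set $E$ with $t=\tau(E)$ and convex hull $I$, define
\[
\bm{A}_E=
\begin{cases}
t^2\bigl(e^{-t}\int_I\bm{x}'\bm{x}'^{\top}\,d\theta\bigr)^{1/2},&t\le t_*,\\
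\kappa\sigma\bm{I}_D,&t>t_*.
\end{cases}
\]
This matrix is positive definite by Lemma~\ref{lem:interp}, and
\begin{equation}
\|\bm{A}_E^{-1}(\bm{x}(\theta)-\bm{x}(\theta'))\|\le\tau(E)^{-2}\qquad(\theta,\theta'\in E).
\label{eq:A}
\end{equation}
For $t\le t_*$ this is the Cauchy--Schwarz inequality. If $t>t_*$ and $L=\log M$, then $E$ is a singleton. If $t>t_*$ and $L=\log(1/\sigma)$, use $e^{-t/2}\le\sigma$ and $ve^{-t/2}\le\kappa t^{-2}$.

Given small sets $E_1,\ldots,E_n$ of symbols used by $\cC$ and a center $\bm{c}\in\R^{Dn}$, put $\bm{A}=\operatorname{diag}(\bm{A}_{E_1},\ldots,\bm{A}_{E_n})$ and
\[
\omega_m=e^{-\|\bm{A}^{-1}(\bm{x}_m-\bm{c})\|^2/2}
\prod_{j=1}^n\frac{\bm{1}\{\theta_{mj}\in E_j\}\,e^{-1/\tau(E_j)}}{\nu(E_j)}.
\]
Note that $\omega_m\le1$. For $\cB\subseteq\cC$, let $\Phi(\cB)$ be the maximum of $\sum_{m\in\cB}\omega_m$ over all these choices. It is attained, because there are finitely many sets and the sum is continuous in $\bm{c}$ and vanishes at infinity. The symbols can be partitioned into at most $\lceil2\pi e^{t_0}\rceil$ small sets. The pigeonhole principle, \eqref{eq:A}, and Lemma~\ref{lem:nu}(i) therefore give
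\begin{equation}
\Phi(\cC)\ge|\cC|\,(CL^{\alpha_D})^{-n}.
\label{eq:Phi}
\end{equation}

\emph{Step 3: an extremal subcode.}
Consider pairs $(\cV,\cB)$, where $\cB\subseteq\cC$ and $\cV\subset\R^{Dn}$ is a finite set with pairwise distances above $\eta$, such that for all $\bm{v}\in\cV$ and $m,m'\in\cB$,
\begin{equation}
\begin{gathered}
h_m(\bm{v})\le2,\qquad|\langle\bm{v},\bm{y}_m-\bm{y}_{m'}\rangle|\le\tfrac1{24},\\
\Phi(\cB)\ge n^{-|\cV|}\Phi(\cC).
\end{gathered}
\label{eq:pair}
\end{equation}
The pair $(\emptyset,\cC)$ qualifies. For any such pair and any $m\in\cB$, \eqref{eq:rho} gives $\E\max_{\bm{v}\in\cV}\langle\bm{v},\bm{Z}_m\rangle\le4+\rho^2$. Since $\bm{\Sigma}_m\succeq\sigma^2\bm{I}$, (G2) bounds $|\cV|$ by a number $J$ independent of $n$. Choose a pair with $|\cV|$ maximal.

Take $(E_j)$ and $\bm{c}$ attaining $\Phi(\cB)$, and let $P(m)=\omega_m/\Phi(\cB)$ on $\cB$. We shall show that $P$ has an atom of mass at least $1/2$. Then $\Phi(\cB)\le2$, and~\eqref{eq:goal} follows from~\eqref{eq:Phi} and~\eqref{eq:pair}.

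The choice of $(E_j)$ and $\bm{c}$ has two consequences. Put $\bm{X}_m=\bm{A}^{-1}(\bm{x}_m-\bm{c})$. Replacing $\bm{c}$ by $\bm{c}+\bm{A}\bm{h}$ cannot increase the total weight, so
\begin{equation}
\E_Pe^{\langle\bm{h},\bm{X}_m\rangle}\le e^{\|\bm{h}\|^2/2}\qquad\text{for all }\bm{h}.
\label{eq:subg}
\end{equation}
In particular $\bm{c}=\E_P\bm{x}_m$. Next let $t=\tau(E_j)$ and $\theta'\in E'\subseteq E_j$. Replace $E_j$ by $E'$ and the $j$th block of $\bm{c}$ by $\bm{x}(\theta')$. The old Gaussian factor of that block is at most one, and by~\eqref{eq:A} the new one is at least $e^{-1/(2t^4)}$ on $E'$. Hence
\begin{equation}
P\{\theta_{mj}\in E'\}\le\frac{\nu(E')}{\nu(E_j)}
\exp\Bigl(\frac1{2t^4}-\frac1t+\frac1{\tau(E')}\Bigr).
\label{eq:spread}
\end{equation}

\emph{Step 4: a level set of the maximal score.}
Let $\bar{\bm{y}}=\E_P\bm{y}_m$, let $m_0\in\cC$ have maximal score at $\bar{\bm{y}}$, and set
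\[
\phi=\max_{m\in\cC}\Lambda_m-\Lambda_{m_0}.
\]
This function is convex and nonnegative, and $\phi(\bar{\bm{y}})=0$. Let $\lambda\ge0$ be the least number with $P\{\phi(\bm{y}_m)\le\lambda\}\ge1-\delta$, and let $Q$ be $P$ conditioned on that event. On $\bm{y}_m+K_m$ the function $\phi$ is affine and nonnegative, so by symmetry it is at most $2\phi(\bm{y}_m)$. Define the Minkowski average $K=\sum_mQ(m)K_m$ and put $\tilde{\bm{y}}=\E_Q\bm{y}_m$. Convexity gives
\begin{equation}
\phi\le2\lambda\quad\text{on }\tilde{\bm{y}}+K.
\label{eq:level}
\end{equation}

The norm with unit ball $K$ is $\|\bm{z}\|_K=\max_{\bm{w}\in K^\circ}\langle\bm{w},\bm{z}\rangle$, where $K^\circ=\{\bm{w}:\E_Qh_m(\bm{w})\le1\}$. Let $\bm{w}\in K^\circ$. By Markov's inequality, $h_m(\bm{w})\le2$ on a set of $Q$-mass at least $1/2$, hence of $P$-mass at least $1/4$. Thus $\|\bm{w}\|\le\rho$, and for large $n$ the values $\langle\bm{w},\bm{y}_m\rangle$, which are of order at most $\sqrt n$, fit into $n/4$ intervals of length $1/24$. So $\bm{w}$ satisfies the first line of~\eqref{eq:pair} on some $\cB'\subseteq\cB$ with $P(\cB')\ge1/n$. This subcode has $\Phi(\cB')\ge\Phi(\cB)/n$.

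By maximality of $|\cV|$, the vector $\bm{w}$ must lie within $\eta$ of a point of $\cV$. Also $\cV\subseteq2K^\circ$. Hence $K^\circ\subseteq\cV+W$, where $W=\{\bm{w}\in3K^\circ:\|\bm{w}\|\le\eta\}$. Define the convex function
\[
\Gamma(\bm{g})=\max_{\bm{w}\in W}\langle\bm{w},\kappa^{-1}\bm{A}\bm{g}\rangle.
\]
Since $\bm{y}_m-\bar{\bm{y}}=\bm{A}\bm{X}_m+\bm{\zeta}_m-\E_P\bm{\zeta}_m$ and $2\eta\rho\le1/24$, we obtain
\begin{equation}
\|\bm{y}_m-\bar{\bm{y}}\|_K\le\tfrac1{12}+\tfrac1{96}\Gamma(\bm{X}_m/C_0)\qquad(m\in\cB).
\label{eq:norm}
\end{equation}

\emph{Step 5: averaging the tangent noise.}
We construct block-diagonal matrices $\bm{B}_m$, for $m$ in the support of $Q$, with
\begin{equation}
\bm{B}_m\bm{B}_m^{\top}\preceq\bm{\Sigma}_m,\qquad\E_Q\bm{B}_m=\kappa^{-1}\bm{A}.
\label{eq:B}
\end{equation}
If $\tau(E_j)>t_*$, take the block $\sigma\bm{I}_D$. Otherwise let $E=E_j$, $t=\tau(E)$, let $I$ be the hull of $E$, and let $\mu$ be the law of $\theta_{mj}$ under $Q$. We have $Q\le e^{1/(2t^4)}P$. For $\bm{w}\ne\bm{0}$, Lemma~\ref{lem:nu}(ii) and~\eqref{eq:spread} then give
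\[
\mu(E^{\bm{w}})\le\exp\Bigl(\frac1{t^4}-\frac1{4Dt(t+1)}\Bigr)\le1-\frac1{16Dt^2}.
\]
Since $\|\bm{A}_E\bm{w}\|\le t^2e^{-t}\|f_{\bm{w}}\|_I$, it follows that
\[
\int|f_{\bm{w}}|\,d\mu\ge\frac{t^3e^{-t}\|f_{\bm{w}}\|_I}{16D}\ge\frac{\sqrt D}{s\kappa}\|\bm{A}_E\bm{w}\|,
\]
provided $t_0\ge16D^{3/2}/(s\kappa)$. The compact convex set
\[
\Bigl\{s\int b(\theta)\,\bm{x}'(\theta)\,d\mu:\ |b|\le D^{-1/2}\Bigr\}
\]
has support function $sD^{-1/2}\int|f_{\bm{w}}|\,d\mu$. It therefore contains every column of $\kappa^{-1}\bm{A}_E$. Collect the $D$ corresponding functions $b$ into a vector $\bm{b}(\theta)$, whose norm is at most one. The block $s\,\bm{x}'(\theta_{mj})\bm{b}(\theta_{mj})^{\top}$ satisfies~\eqref{eq:B}.

By~\eqref{eq:B}, $\bm{Z}_m$ is distributed as $\bm{B}_m\bm{G}$ plus an independent centered vector. Jensen's inequality and~\eqref{eq:rho} give $\E\dist(\bm{B}_m\bm{G},2K_m)\le\rho$. Averaging over $Q$ with the same $\bm{G}$ yields $\E\dist(\kappa^{-1}\bm{A}\bm{G},2K)\le\rho$. Moreover $\|\kappa^{-1}\bm{A}\|\le\rho$, so $\Gamma$ is $\eta\rho$-Lipschitz. By the definition of $W$ and (G1),
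\begin{equation}
\E\Gamma(\bm{G})\le6+\eta\rho\le7,\quad\E(\Gamma(\bm{G})-7)_+\le\eta\rho\le\delta.
\label{eq:Gamma}
\end{equation}

\emph{Step 6: the level is zero.}
By~\eqref{eq:subg} and (G3), both bounds in~\eqref{eq:Gamma} hold under $P$ with $\bm{X}_m/C_0$ in place of $\bm{G}$. In particular $P\{\Gamma(\bm{X}_m/C_0)>8\}\le\delta$. From~\eqref{eq:norm},
\[
\E_P\|\bm{y}_m-\bar{\bm{y}}\|_K\le\tfrac16,\quad
P\{\|\bm{y}_m-\bar{\bm{y}}\|_K\le\tfrac16\}\ge1-\delta.
\]
As $Q\le2P$, the first bound gives $\|\tilde{\bm{y}}-\bar{\bm{y}}\|_K\le1/3$. On the event in the second bound, the point $\bar{\bm{y}}+4(\bm{y}_m-\bar{\bm{y}})$ thus lies in $\tilde{\bm{y}}+K$. By~\eqref{eq:level} and convexity,
\[
\phi(\bm{y}_m)\le\tfrac34\phi(\bar{\bm{y}})+\tfrac14\cdot2\lambda=\lambda/2
\]
with $P$-probability at least $1-\delta$. Minimality of $\lambda$ forces $\lambda=0$.

For every $m$ in the support of $Q$, the affine function $\Lambda_m-\Lambda_{m_0}$ now vanishes on $\bm{y}_m+K_m$, which has nonempty interior by~\eqref{eq:core}. The scores are distinct, so $m=m_0$. Hence $P(m_0)\ge1-\delta>1/2$, as required.
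\end{IEEEproof}

\subsection{Cantor-like constellations and achievability}

\begin{theorem}[Achievability with an additive metric]\label{thm:direct}
For every $\sigma$ and $M$ with $L\ge1$, there are a subconstellation of $\Theta_M$ and a single-letter metric $q$, affine in the output and independent of $n$, such that maximizing the sum of $q$ over the block achieves a rate of at least $\alpha_D\log L-C$.
\end{theorem}

\begin{IEEEproof}
We may assume that $D\ge3$ and that $L$ is large. We choose, in this order, large constants $\gamma_1,\gamma_2$ and a small constant $c_1$. Put $T=c_1L$, and take a $D$-clustered space $\cX$ with depths in $[1,T)$ and $|\cX|\ge T^{\alpha_D}$.

\emph{Constellation.} Split $\cX$ repeatedly to obtain a binary tree whose leaves are singletons, with the top node at level $0$. Consider $d$ successive internal nodes on a path. Take one point from each of the $d-1$ side branches and one from each child of the last node. By~\eqref{eq:clustered}, the depth of the last node is at least $D/d$ times that of the first. Hence an internal node $\cU$ at level $l$ satisfies
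\begin{equation}
l+1\le C(1+\log t(\cU)).
\label{eq:levels}
\end{equation}

Let $\varphi(t)=\gamma_2(3t-2-\log t)$. This function is convex and increasing on $[1,\infty)$, and $t\varphi'(t)=\varphi(t)+\gamma_2(1+\log t)$. Give each node $\cU$ at level $l$ a closed interval of length $\exp(-\varphi(t(\cU))-\gamma_1l)$. The top interval starts at $0$, and the intervals of two children occupy the two ends of their parent's. All lengths are at least $e^{-CT}$, which exceeds $2\pi e^{-L}$ if $c_1$ is small. We can therefore pick a symbol $\theta_a\in\Theta_M$ in the interval of each leaf $a$.

\emph{Node tests.} Fix an internal node $\cU$ at level $l$, with depth $t=t(\cU)$, interval $I$ of length $\ell$, and roots $z_i$ as in~\eqref{eq:roots}. Put $R(\theta)=\prod_{i=1}^d(\theta-\theta_{z_i})$. For $a\in\cU$, the smallest node containing $a$ and $z_i$ shows that $|\theta_a-\theta_{z_i}|\le\ell\exp(\varphi(t)-\varphi(t(a,z_i)))$. Convexity of $\varphi$ and~\eqref{eq:roots} give
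\begin{equation}
|R(\theta_a)|\le\ell^de^{-t\varphi'(t)}=\ell^De^{\gamma_1l-\gamma_2(1+\log t)}.
\label{eq:R}
\end{equation}

Choose a unit vector $\bm{w}$ such that $f=f_{\bm{w}}$ vanishes at the $d$ zeros of $R$, counted with multiplicity. These are $d$ linear conditions in $\R^D$. By Rolle's theorem, each of $f,\ldots,f^{(d-1)}$ has a zero in $I$ and is therefore $O(\ell)$ there. As $\ell\le e^{-\gamma_2}$, nondegeneracy forces $c\le|f^{(d)}|\le C$ on $I$. The interpolation remainder formula yields $c|R|\le|f|\le C|R|$ on $I$, with constants independent of $\gamma_1,\gamma_2$.

All zeros of $R$ lie in the two child intervals. So $\langle\bm{w},\bm{x}\rangle$ changes by at least $c\ell^D$ across the gap between them, and by at most $Ce^{-\gamma_1}\ell^D$ within either. For large $\gamma_1$ there is thus an affine function $\Lambda_{\cU}$ on $\R^D$, with gradient $\pm C\ell^{-D}\bm{w}$, that is at most $-1$ on the left child's arc and at least $1$ on the right child's arc. When $\theta_a$ is sent, $a\in\cU$,
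\begin{equation}
\Var\Lambda_{\cU}(\bm{Y})\le C\ell^{-2D}\bigl(R(\theta_a)^2+\sigma^2\bigr)\le\delta_l/8,
\label{eq:var}
\end{equation}
where $\delta_l=4^{-l-1}$. The first term is controlled by~\eqref{eq:levels} and~\eqref{eq:R} for large $\gamma_2$. The second is controlled by~\eqref{eq:levels}, $\sigma\le e^{-L}$, and $\ell\ge e^{-CT}$ for small $c_1$.

\emph{Code.} Label each leaf by the bits of its path, padded with zeros. A word of $n$ symbols then has a binary word at each level $l$. Greedy coloring partitions $\{0,1\}^n$ into at most $e^{nH_b(\delta_l)}$ classes of minimum Hamming distance above $\delta_ln$, where $H_b$ is the binary entropy. Choose one class per level so as to retain the most words. The resulting code has rate at least
\[
\log|\cX|-\sum_{l\ge0}H_b(\delta_l)\ge\alpha_D\log L-C.
\]

\emph{Metric.} If $a$ lies in an internal node $\cU$ at level $l$, set $q_l(a,\bm{y})=\pm\Lambda_{\cU}(\bm{y})$, with the plus sign for the right child. Otherwise set $q_l=0$. Let $q=\sum_l\varepsilon^lq_l$ with $0<\varepsilon<1$.

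Suppose $(a_j)$ is sent, and a competitor first differs from it at level $l$, on a set $S$ of positions. Then $|S|>\delta_ln$. The scores at earlier levels coincide, and the difference at level $l$ is $2\sum_{j\in S}q_l(a_j,\bm{Y}_j)$. By~\eqref{eq:var}, this Gaussian variable has mean at least $2|S|$ and variance at most $|S|\delta_l/2$. It is below $|S|$ with probability at most $e^{-|S|/\delta_l}\le e^{-n}$. There are at most $2^n$ sets $S$ at each of finitely many levels, so with probability tending to one all these differences exceed $\delta_ln$.

With probability tending to one, also $\sum_j\|\bm{Y}_j\|\le Cn$. The later levels then contribute at most $C'\varepsilon^{l+1}n$ for every competitor, where $C'$ is independent of $n$ and $\varepsilon$. For any fixed $\varepsilon<\min_l\delta_l/C'$, the sent codeword wins with probability tending to one.
\end{IEEEproof}

\subsection{The capacity law and Fourier curves}

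\begin{corollary}[Double-logarithmic law]\label{cor:main}
For a fixed constant-speed nondegenerate $C^{D+1}$ curve in $\R^D$ and fixed $\beta\in(0,1)$, the three estimates~\eqref{eq:main} hold uniformly over $\sigma$ and $M$ with $L\ge1$. For the Fourier curve~\eqref{eq:fourier},
\[
C_{\lin}=\alpha_{2k}\log\log\min\{M,1/\sigma\}+O(1).
\]
The coefficient is $0$ for $k=1$, is $\log_23$ for $k=2$, and is $2k\log2+O(\log k)$ as $k\to\infty$.
\end{corollary}

\begin{IEEEproof}
A sum of metrics that are affine in the output is an affine score. Combine Proposition~\ref{prop:bench} with Theorems~\ref{thm:alpha}--\ref{thm:direct}.
\end{IEEEproof}

Thus, on the $M$-point Fourier constellation with $\sigma\le1/M$, a matched receiver supports the rate $\log M-O(1)$. A linear receiver fails with probability tending to one at every rate above $\alpha_{2k}\log\log M+C$. This holds even if it knows the code and the covariances and has an arbitrarily smaller positive ambient noise level. The statement concerns decodability by a restricted receiver; it is not a secrecy guarantee against general eavesdroppers.

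\section{Conclusion}
On a nondegenerate curve with a fixed positive fraction of tangent noise, the quadratic term of the matched metric accounts for almost all of the capacity as the resolution $L$ grows. Euclidean decoding has bounded capacity. Joint design of the code and the correlators restores unbounded growth when $D\ge3$, but only as $\alpha_D\log L$, with a coefficient that is independent of the curve and of the noise fraction.

The proofs also show that, up to a bounded rate, the best linear design is a multilevel code on a subconstellation that can be resolved by successive hyperplane tests. The additive constants have not been optimized, and the results do not predict the gap at moderate $M$ or $\sigma$. A closed form for $\alpha_D$ with $D\ge5$ and the corresponding law on higher-dimensional manifolds remain open.

\end{document}
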